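\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathpazo,enumerate}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{teo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{midef}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{flushleft}
{\Large\bf What multiple samples reveal about a multivariate survival function: detection and Gaussian limits for broken samples in any dimension}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
A partially exchangeable model fitted to $d$-variate survival times uses the $d$ marginal samples and forgets which times belong to the same subject. We determine when such a broken sample of i.i.d.\ vectors reveals dependence. For an arbitrary fixed law in any fixed dimension, we give a necessary and sufficient condition for the existence of a consistent test against the product of its margins. Such a condition was known for two samples. With more samples new thresholds appear: dependence among $s\geq3$ coordinates is governed by weak $L^{s/(s-1)}$ instead of $L^2$. We also characterize the laws for which this testing problem converges to the Gaussian one suggested by the central limit theorem, with equivalent limiting measures. This class contains all nonsingular Gaussian copulas. Within it, and for given margins, only the bivariate laws affect the limit, and the joint survival function cannot be estimated consistently.

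\section{Introduction}

Bayesian nonparametric models for several groups of survival times usually rest on \textit{partial exchangeability}. The neutral to the right prior of \cite{doksum} was brought to this setting by \cite{epilijoi} for two groups and by \cite{rpl} for any number $d$ of groups. The latter paper uses the model to estimate a multivariate survival function. It simulates i.i.d.\ vectors from a Clayton copula, treats each coordinate as a group, and compares the posterior mean with the true joint survival function.

A partially exchangeable posterior does not change when each group is reordered separately. So it cannot use the knowledge of which times came from the same vector. This raises a question that precedes the choice of a prior: what do $d$ marginal samples say about the joint law? They say something, because their fluctuations are correlated. They might say much more, because one can search all the ways of reassembling them for unusually plausible vectors.

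For $d=2$ this is the \textit{broken sample problem} of \cite{dfg} and \cite{dg}. It was shown in \cite{baihsing} that dependence cannot be detected consistently when the $\chi^2$-information is finite and the maximal correlation is below one. The converse was conjectured there and proved in \cite{jwx}. For two samples, see also \cite{hlp} and \cite{jwx} for contiguity and limit laws, and \cite{paslev} and \cite{gwx} for high-dimensional and regression models. With more samples, \cite{wanghu} study recovery of the matching, and \cite{villani} study matchings planted in random hypergraphs. We know of no detection criterion for an arbitrary law when $d\geq3$.

The impossibility results of \cite{baihsing} and \cite{jwx} come from an exact formula for the second moment of the likelihood ratio. This method fails for $d\geq3$, even for bounded positive densities. Take the equal mixture of the uniform laws on $\{1,\dots,5\}^3$ and on its diagonal. The event that all $3n$ observations equal $1$ contributes at least $(5/4)^n$ to the second moment, although no consistent test exists.

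In this paper we solve the detection problem for every fixed law and every $d$, with no regularity assumption, see Theorem 1. The main step, Proposition 3, shows that a broken sample generates its own smoothing noise. Theorem 2 then identifies exactly when the likelihood ratio has the nonsingular Gaussian limit suggested by the marginal empirical processes. For such laws, interactions among three or more lifetimes leave no trace in the limit. No prior and no other procedure then recovers the joint survival function.

Section 2 introduces broken samples and the two quantities that enter the criterion. Section 3 states the results, and Section 4 applies them to copula models for survival times. The proofs are collected in the appendix.

\section{Preliminaries}
Fix $d\geq2$ and complete separable metric spaces $\X_1,\dots,\X_d$. Let $Z=(Z_1,\dots,Z_d)$ have law $P$ and margins $P_1,\dots,P_d$, and put $Q=P_1\otimes\dots\otimes P_d$. A coordinate may be a lifetime, or an observed time together with its censoring indicator. For $A\subseteq[d]=\{1,\dots,d\}$, the symbols $Z_A$, $P_A$ and $Q_A$ refer to the coordinates in $A$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are taken with respect to $Q$ or its margins.

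\subsection{Broken samples}
A \textit{configuration} is a $d$-tuple of finite multisets, one in each $\X_i$. Configurations are added by taking unions with multiplicity.

\begin{midef}
Let $Z^1,\dots,Z^n$ be i.i.d.\ with law $P$. The \textit{broken sample} is the configuration whose $i$-th multiset is $\{Z^1_i,\dots,Z^n_i\}$.
\end{midef}

We identify a point of $\prod_{i\in A}\X_i$ with a configuration having one point in each group $i\in A$. Convolution of finite signed measures on configurations is written as a product. Thus $Q=P_1\cdots P_d$, and \textit{the law of the broken sample is $P^n$}. The law of the intact sample is written $P^{\otimes n}$. The product is commutative, and the total variation norm satisfies $\|\mu\nu\|\leq\|\mu\|\,\|\nu\|$. A consistent test of $Q$ against $P$ exists if and only if $\|P^n-Q^n\|\to2$.

\subsection{Additive relations}
Some exact constraints on $Z$ survive the loss of the pairing.

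\begin{midef}
An \textit{additive relation} consists of a countable abelian group $G$ and Borel maps $a_i:\X_i\to G$ with $a_1(Z_1)+\dots+a_d(Z_d)=0$ almost surely. Its \textit{order} is the cardinality of the subgroup generated by all differences $g-g'$, where $g$ and $g'$ are atoms of the law of the same $a_i(Z_i)$. The \textit{period} $\iota(P)\in\{1,2,\dots,\infty\}$ is the supremum of the orders of all additive relations.
\end{midef}

On finite spaces these are the abelian embeddings of \cite{bkm}. If $Q\ll P$ then $\iota(P)=1$, since a sum of independent terms is constant only when each term is. A nonconstant relation with values in a countable subgroup of $\mathbb R$ has infinite order. For $d=2$ the period is $1$ or $\infty$, whereas three fair bits conditioned to have an even sum have period $2$.

\subsection{Truncated information}
Let $p_A$ be the density with respect to $Q_A$ of the absolutely continuous part of $P_A$. We set it equal to $\infty$ on a $Q_A$-null set carrying the singular part. We write $p=p_{[d]}$ and take $p_A=1$ when $|A|\leq1$.

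\begin{midef}
For $|A|\geq2$, put
\[
K_{n,A}=n\,\E_P\min\{1,\;n^{1-|A|}p_A(Z_A)\},\qquad K_n=\sum_{|A|\geq2}K_{n,A}.
\]
\end{midef}

Call $z_A$ \textit{light} if $|A|\leq1$ or $p_A(z_A)\leq n^{|A|-1}$, and \textit{heavy} otherwise. With $s=|A|\geq2$,
\begin{equation}\label{K}
K_{n,A}=n^{2-s}\|p_A\one_{\rm light}\|_2^2+nP(Z_A\text{ is heavy})
=n^{2-s}\int_0^{n^{s-1}}P(p_A>\lambda)\,d\lambda .
\end{equation}
For $s=2$, $K_{n,A}$ increases to $1+\chi^2(P_A\|Q_A)$. For $s\geq3$, it is bounded, or tends to zero, exactly when $\lambda^{1/(s-1)}P(p_A>\lambda)$ is bounded, or tends to zero, as $\lambda\to\infty$. If $K_{n,A}$ is bounded along some sequence $n\to\infty$, then $P_A\ll Q_A$.

\subsubsection{Working example}
Let $0<\gamma<1$ and $h(x)=(1-\gamma)x^{-\gamma}$. Let $U$ have density $h(u_1+\dots+u_d \bmod 1)$ on $(0,1)^d$, and put $Z_i=-\log U_i$. These lifetimes are exponential, and any $d-1$ of them are independent. The period is one, and
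\begin{equation}\label{example}
P(p>\lambda)=\big((1-\gamma)/\lambda\big)^{(1-\gamma)/\gamma},\qquad\lambda\geq1 .
\end{equation}

\section{Main results}
Throughout, $P$ and $d$ are fixed. In Propositions 1 and 3 and in Theorem 1, $n$ may tend to infinity along any subsequence. The first proposition provides the tests.

\begin{prop}
\begin{enumerate}[i)]
\item $\liminf\|P^n-Q^n\|\geq2(1-1/\iota(P))$.
\item Let $|A|\geq2$, and suppose that $K_{n,B}$ is bounded for all $B\subsetneq A$ with $|B|\geq2$. There are statistics $T_n$ of the broken sample and a constant $C$ such that
\[
\E_QT_n=0,\qquad \E_QT_n^2\leq K_{n,A},\qquad \E_P(T_n-K_{n,A})^2\leq C(1+K_{n,A}).
\]
\item If in addition $|A|\geq3$, $K_{n,A}$ is bounded, and $K_{n,B}\to0$ for all $B\subsetneq A$ with $|B|\geq3$, then $\E_PT_n-K_{n,A}\to0$.
\end{enumerate}
\end{prop}

The proof is in Appendix A.1. For the other direction, we begin with laws that contain a fixed fraction of $Q$. The vectors drawn from this fraction act as noise, like the privacy blanket of \cite{blanket}. We write $D$ for relative entropy.

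\begin{prop}
Let $R$ be a probability measure with density $r\geq t>0$ with respect to $Q$, margins $R_i$, and marginal densities $r_A$. For a constant $C_t$ depending only on $t$ and $d$,
\[
D(R^n\|Q^n)\leq n\sum_{i=1}^dD(R_i\|P_i)+C_t\sum_{|A|\geq2}n^{2-|A|}\|r_A\|_2^2 .
\]
\end{prop}

The proof is in Appendix A.2. A general law contains no such fraction. The next result shows that a fraction $t$ of all the vectors can be replaced by noise, at a cost that does not grow with $n$.

\begin{prop}
Suppose that $\iota(P)<\infty$ and $K_n$ is bounded. There is a law $P_*$ with the margins of $P$, equal to $Q$ when $\iota(P)=1$, such that
\begin{enumerate}[i)]
\item $\lim_{c\to\infty}\limsup_{m\to\infty}\|(P_*^m-cQ^m)^+\|=0$, where $m$ runs over all integers;
\item for some $C$ and all $0<t\leq1/4$, $\ \limsup\|P^n-((1-t)P+tP_*)^n\|\leq Ct$.
\end{enumerate}
\end{prop}

The proof is in Appendix A.3. Together, the three propositions give the detection criterion.

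\begin{teo}
Let $P$ be any probability measure on $\X_1\times\dots\times\X_d$, and let $Q$ be the product of its margins. Along any sequence of sample sizes tending to infinity,
\[
\|P^n-Q^n\|\to2\quad\text{if and only if}\quad\iota(P)=\infty\ \text{ or }\ K_n\to\infty .
\]
\end{teo}

The proof is in Appendix A.4. The comments after \eqref{K} turn the criterion into a condition that does not involve $n$.

\begin{cor}
We have $\limsup_{n\to\infty}\|P^n-Q^n\|<2$ if and only if $\iota(P)<\infty$, $\chi^2(P_A\|Q_A)<\infty$ for $|A|=2$, and
\[
\sup_{\lambda>0}\lambda^{1/(|A|-1)}P(p_A>\lambda)<\infty\qquad\text{for }|A|\geq3 .
\]
\end{cor}

The last condition says that $P_A$ has a density in weak $L^{|A|/(|A|-1)}(Q_A)$. For $d=2$ we recover the criterion of \cite{baihsing} and \cite{jwx} for samples of equal size.

We now describe the information that remains when no consistent test exists. Let $H=\bigoplus_iL_0^2(P_i)$, where $L^2_0$ denotes the centred functions. Fix refining finite partitions of each $\X_i$ that generate its Borel sets. Orthonormalize their centred step functions, coarser ones first, to obtain a basis of $H$. Let $\mathbb G_n$ be the sequence of statistics $n^{-1/2}\sum_{k,i}a_i(Z_i^k)$, where $a=(a_1,\dots,a_d)$ runs through this basis. Under $P^n$ it converges in law to the centred Gaussian measure $\Gamma_P$ whose covariance operator is given by
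\[
\langle\Sigma_Pa,a\rangle=\E_P\big(a_1(Z_1)+\dots+a_d(Z_d)\big)^2 .
\]
The measure $\Gamma_P$ determines, and is determined by, the bivariate laws of $P$.

\begin{midef}
The law $P$ is \textit{regular} if $\iota(P)=1$, $\chi^2(P_A\|Q_A)<\infty$ for $|A|=2$, and $\lambda^{1/(|A|-1)}P(p_A>\lambda)\to0$ as $\lambda\to\infty$ for $|A|\geq3$.
\end{midef}

For instance, $P$ is regular if it is equivalent to $Q$ and $p_A\in L^{|A|/(|A|-1)}(Q_A)$ for all $|A|\geq2$.

\begin{teo}
\begin{enumerate}[i)]
\item Let $P^{(1)},\dots,P^{(k)}$ be regular laws with the same margins. The measures $\Gamma_{P^{(l)}}$ are equivalent, and for all real $c_1,\dots,c_k$,
\begin{equation}\label{limit}
\Big\|\sum_lc_l\,(P^{(l)})^n\Big\|\longrightarrow\Big\|\sum_lc_l\,\Gamma_{P^{(l)}}\Big\| .
\end{equation}
In particular, the sequences $(P^{(l)})^n$ are mutually contiguous.
\item Conversely, let $P$ be any law such that $\Gamma_P$ is equivalent to $\Gamma_Q$ and \eqref{limit} holds for the pair $P,Q$. Then $P$ is regular.
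\end{enumerate}
\end{teo}

The proof is in Appendix A.5. So, among regular laws, an arbitrarily large broken sample is worth one observation of a Gaussian process with unknown covariance. The next two corollaries are proved in Appendix A.6.

\begin{cor}
Two regular laws with the same bivariate laws satisfy $\|P^n-P'^{\,n}\|\to0$. For an arbitrary $P$, we have $\|P^n-Q^n\|\to0$ if and only if $P$ is regular and its coordinates are pairwise independent.
\end{cor}

\begin{cor}
Let $\mathcal R$ be the set of regular laws on $(\mathbb R^+)^d$ with given margins.
\begin{enumerate}[i)]
\item If an estimator $\hat S_n(t_1,\dots,t_d)$ based on the broken sample converges in probability to a constant under one member of $\mathcal R$, it converges to that constant under every member. This remains true under right censoring by mutually independent times, independent of the lifetimes, with a fixed law in each group.
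\item Let $\Pi$ be any prior on $\mathcal R$, let $\Pi_n$ be the posterior given the broken sample, and let the true law belong to $\mathcal R$. Then $1/\Pi_n(\mathcal B)$ is bounded in probability whenever $\Pi(\mathcal B)>0$. Moreover, $\|\Pi_n-\bar\Pi_n\|\to0$ in probability, where $\bar\Pi_n$ draws the bivariate laws from $\Pi_n$ and then draws $P$ from the prior conditioned on them.
\end{enumerate}
\end{cor}

\begin{remark}
By contiguity, Theorem 1 also decides whether $P$ can be tested consistently against any regular law with the same margins. We do not treat the comparison of two laws that are both non-regular. The tests of Proposition 1 are constructed from $P$.
\end{remark}

\section{Applications}
Consider continuous lifetimes joined by a Gaussian copula with a nonsingular correlation matrix. For $q>1$, a Gaussian integral shows that $p_A\in L^q(Q_A)$ exactly when the largest eigenvalue of the correlation matrix of the coordinates in $A$ is below $q/(q-1)$. For $q=2$ this can fail as soon as $|A|=3$. For $q=|A|/(|A|-1)$ the bound is $|A|$, which is the trace, so it always holds. Thus every nonsingular Gaussian copula is regular. So is every copula with a bounded positive density.

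The estimator of \cite{rpl} depends on the data only through the exact and censored times in each group. By Corollary 3, for given margins and independent censoring, it is consistent for the joint survival function at no more than one regular copula. No other choice of L\'evy intensity or hyperprior can change this.

The Clayton copula $C_\theta$, $\theta>0$, used in the simulations of \cite{rpl} lies on the other side of the threshold. Its bivariate margins satisfy
\[
C_\theta(ux,uy)/u\longrightarrow(x^{-\theta}+y^{-\theta})^{-1/\theta}\qquad(u\to0),
\]
and the limit is the Clayton L\'evy copula. Take unit exponential lifetimes and independent exponential censoring, and let $F_u$ be the set of exact observations before time $u$. Then $P_i(F_u)\sim u$ and $P_{\{1,2\}}(F_u\times F_u)\sim2^{-1/\theta}u$. Finite $\chi^2$-information would make the last probability $o(u)$, by the Cauchy--Schwarz inequality. Hence the dependence in that experiment is detectable, already from two of the groups.

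Finally, take the working example with $d\geq3$, where any $d-1$ groups carry no information on $\gamma$. By \eqref{example}, Theorem 1 and Corollary 2,
\[
\|P^n-Q^n\|\to0\ \text{ if }\gamma<1-\tfrac1d,\qquad\qquad\|P^n-Q^n\|\to2\ \text{ if }\gamma>1-\tfrac1d .
\]
At $\gamma=1-1/d$ the distance tends to neither value. The case $d=2$ is different, since its critical value $\gamma=1/2$ is detectable. For $1/2\leq\gamma<1-1/d$ we have $\chi^2(P\|Q)=\infty$, and yet no test is asymptotically better than guessing.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

Constants $C$ may change from line to line. They may depend on $P$, on $d$ and on assumed bounds for the $K_{n,A}$. Any other dependence is shown by a subscript. The mass of a positive measure $\mu$ is written $|\mu|$.

\subsection{Proof of Proposition 1}
\textit{Part i).} Take an additive relation, and let $G_0$ be the subgroup in Definition 2. The statistic $\sum_{k,i}a_i(Z^k_i)$ is zero under $P^n$. Under $Q^n$ it is, up to translation, a random walk on $G_0$. The Fourier transform $\phi$ of one step has modulus one only at the trivial character. By inversion on the compact dual group, the probability of any single value is at most $\int|\phi|^n$, which tends to $1/|G_0|$. Take the supremum over relations.

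\medskip\noindent
\textit{Part ii).} We may assume that $A=[d]$, and we write $K=K_{n,[d]}$. Let $E_i$ denote integration of $z_i$ against $P_i$. Define, at every point,
\[
\varphi(z)=\min\{1,n^{1-d}p(z)\}\,\one\{z_B\text{ is light for all }B\subsetneq[d]\},\qquad g=\prod_{i=1}^d(I-E_i)\varphi ,
\]
and put
\[
T_n=\sum_{k_1,\dots,k_d=1}^ng(Z_1^{k_1},\dots,Z_d^{k_d}).
\]
Since $\varphi\leq n^{1-d}p$,
\begin{equation}\label{phi}
\|\varphi\|_1\leq n^{1-d},\qquad n^d\|\varphi\|_2^2\leq K .
\end{equation}
Under $Q$ the terms of $T_n$ are centred and orthogonal, so $\E_QT_n^2=n^d\|g\|_2^2\leq K$.

Under $P$, write $T_n=\sum_\sigma T_\sigma$, where $\sigma$ is the partition of $[d]$ recording which of $k_1,\dots,k_d$ are equal. The partition with one block gives $\sum_kg(Z^k)$. Here $g=\sum_B(-1)^{d-|B|}\varphi_B$, with $\varphi_B=\prod_{i\notin B}E_i\varphi$. For proper subsets $B$ we have $P_B\ll Q_B$, and therefore
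\begin{equation}\label{diag}
0\leq K-n\E_P\varphi\leq\sum_{B\subsetneq[d]}nP(Z_B\text{ is heavy}),\qquad
n\E_P\varphi_B\leq n\E_P\min\{1,n^{1-d}p_B\}.
\end{equation}
Both right-hand sides are bounded. So this term has mean $K+O(1)$ and variance at most $2^dn\E_P|g|\leq C(1+K)$.

Now let $\sigma$ have $r\geq2$ blocks. Expand the factors $I-E_i$ for those $i$ that lie in blocks of size at least two. This writes $g$ as a signed sum of at most $2^d$ functions
\[
h=\prod_{\{i\}\in\sigma}(I-E_i)\prod_{i\in F}E_i\,\varphi ,
\]
where $F$ is a subset of the union of the larger blocks. Each $h$ has $\|h\|_2\leq\|\varphi\|_2$ and does not depend on $z_F$. It vanishes unless $z_{B\setminus F}$ is light for every block $B$. On the light set, $Z_{B\setminus F}$ has density $\bar p_B=p_{B\setminus F}\one_{\rm light}$. We have $\bar p_B\leq n^{|B|-1}$ and, by \eqref{K}, $\|\bar p_B\|_2^2\leq Cn^{|B|-2}$ when $|B|\geq2$.

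For $J\subseteq\sigma$, let $h_J$ be the conditional expectation of $h$ given the blocks in $J$, under $\bigotimes_{B\in\sigma}P_B$. Expand the square of the sum of $h$ over $r$ distinct indices, and group the terms by their common indices. By the Cauchy--Schwarz inequality, its expectation is at most $C\sum_Jn^{2r-|J|}\E h_J^2$. If a singleton block lies outside $J$, then $h_J=0$. Otherwise, Cauchy--Schwarz in the blocks outside $J$ gives
\begin{equation}\label{hJ}
\E h_J^2\leq\|\varphi\|_2^2\prod_{B\in J}n^{|B|-1}\prod_{B\notin J}\|\bar p_B\|_2^2\leq C\|\varphi\|_2^2\,n^{d-2r+|J|}.
\end{equation}
Hence $\E_PT_\sigma^2\leq CK$ by \eqref{phi}, which proves ii).

\medskip\noindent
\textit{Part iii).} Now $\E_Pp_B<\infty$ for pairs $B$, and $K_{n,B}\to0$ for larger proper subsets. As $d\geq3$, the right-hand sides in \eqref{diag} tend to zero. It remains to show that $\E_PT_\sigma\to0$ when $r\geq2$.

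If $\sigma$ has a singleton, this mean is zero. Suppose it has none. If some block has $|B|\geq3$, then $\|\bar p_B\|_2^2=o(n^{|B|-2})$, and \eqref{hJ} with $J=\emptyset$ suffices. If all blocks are pairs, then $h\geq0$, and its contribution is at most $\int n^{d/2}h\prod_Bp_{B\setminus F}\,dQ$ in absolute value. By \eqref{phi}, $n^{d/2}h$ is bounded in $L^2$ and tends to zero in $L^1$, so it tends to zero weakly in $L^2$. The product is a fixed element of $L^2$, so the integral tends to zero. \qed

\subsection{Proof of Proposition 2}
Put each of the $d$ samples in an independent uniformly random order. This does not change the relative entropy, and it turns $Q^n$ into a product measure on $nd$ entries. By subadditivity of entropy \cite[Chapter 4]{blm}, the relative entropy with respect to a product measure is at most the sum, over the entries, of the expected relative entropy of one entry given all the others. Therefore
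\[
D(R^n\|Q^n)\leq n\sum_i\big[D(R_i\|P_i)+I(X_i;\Xi_i)\big].
\]
Here $I$ is mutual information, $X_i$ is the first entry of sample $i$, and $\Xi_i$ is the configuration of all other entries.

Given $X_i=x$, the law of $\Xi_i$ is $\pi_xR^{n-1}$, where $\pi_x$ has density $r(x,\cdot)/r_i(x)$ with respect to $Q_{[d]\setminus i}$. Among the other $n-1$ vectors, a number $J\sim\text{Bin}(n-1,t)$ can be taken to come from $Q$. Reveal $J$ and remove the remaining $n-1-J$ vectors. They are independent of $X_i$, so by data processing this can only increase the information. Since $D\leq\chi^2$,
\[
I(X_i;\Xi_i)\leq\E\,\chi^2\big(\pi_{X_i}Q^J\,\big\|\,Q_{[d]\setminus i}\,Q^J\big).
\]
The likelihood ratio on the right is the average of $r(x,\cdot)/r_i(x)$ over the $(J+1)^{d-1}$ ways to choose one point in each group other than $i$. Its Hoeffding decomposition bounds its variance by
\[
\sum_{A\ni i,\ |A|\geq2}(J+1)^{1-|A|}\,\|r_A(x,\cdot)\|_2^2\,/\,r_i(x)^2 .
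\]
Integrate against $r_i(x)P_i(dx)$, and use $r_i\geq t$ and $\E(J+1)^{-l}\leq l!\,(tn)^{-l}$. \qed

\subsection{Proof of Proposition 3}
The hypotheses imply that $P\ll Q$ and that each bivariate density $p_{ij}$ is in $L^2$. We take $p$ to be finite everywhere. The density $L_k$ of $P^k$ with respect to $Q^k$ is the average of $p^{\otimes k}$ over all ways of reassembling a configuration into $k$ vectors.

Call a vector $z$ \textit{completable} if $P^{\otimes k}\{\zeta:L_{k+1}(z,\zeta)>0\}>0$ for some $k\geq1$. The first lemma says that additive relations are the only obstacle to completion.

\begin{lem}
There is an additive relation such that $Q$-almost every $z$ with $\sum_ia_i(z_i)=0$ is completable.
\end{lem}

\begin{proof}
Draw independently an infinite i.i.d.\ sequence from each $P_i$. Regard the terms of this array as distinct vertices of a $d$-partite hypergraph, whose edges are the vectors at which $p>0$. A \textit{face} for part $i$ consists of one vertex from each other part. Almost surely the following holds:
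\begin{quote}
$(\ast)$ if a vertex forms an edge with each of finitely many faces, then infinitely many vertices of its part do so.
\end{quote}
Indeed, given the other parts, these events are i.i.d.\ over the vertices of the part, and there are countably many finite sets of faces.

Let $G$ be the free abelian group on the vertices, modulo the subgroup generated by the edges. An edge or a face stands here for the sum of its vertices. For $x\in\X_i$, let $w^i(x)$ be the first face, in a fixed enumeration, with $p(x,w^i(x))>0$. It exists almost surely for $P_i$-almost every $x$. Put $a_i(x)=-w^i(x)\in G$, and $a_i(x)=0$ if there is no such face.

Add the coordinates of an independent $z\sim Q$ as $d$ new vertices, and write $w^i=w^i(z_i)$. The enlarged hypergraph also satisfies $(\ast)$ almost surely.

Suppose that $p(z)>0$. By $(\ast)$ we can replace $z_1,\dots,z_d$, one at a time, by vertices $z_i'$ of the original array so that $z'$ and all $z'_i+w^i$ are edges. Then $\sum_ia_i(z_i)=\sum_iz_i'=0$ in $G$.

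Suppose instead that $\sum_ia_i(z_i)=0$. Then $z=\sum_i(z_i+w^i)-\sum_iw^i$ is an integer combination of edges of the enlarged hypergraph. So there is an identity of multisets
\[
z+e_1+\dots+e_k=e_0'+\dots+e_k'
\]
in which the $e_l$ and $e_l'$ are edges, and we may take $k\geq1$. A vertex repeated on the left occurs in some $e_l$ and in some $e'_{l'}$. By $(\ast)$, these two occurrences can be replaced by an unused vertex while both remain edges. After finitely many steps, $\zeta=(e_1,\dots,e_k)$ consists of disjoint edges of the original array, and $L_{k+1}(z,\zeta)>0$. If $z$ is not completable, each of the countably many choices of $k$ disjoint vectors of vertices has these properties with probability zero.

By Fubini's theorem, almost every realization of the array gives the required relation.
\end{proof}

For integers $k,M\geq1$, let $\mathcal G_{k,M}$ be the set of $z$ for which
\[
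P^{\otimes k}\{\zeta:p^{\otimes k}(\zeta)\leq ML_{k+1}(z,\zeta)\}\geq1/M .
\]
The sets $\mathcal G_M=\bigcup_{k\leq M}\mathcal G_{k,M}$ increase to the set of completable vectors.

\begin{lem}
If $0\leq\nu\leq MP^k$, then
\begin{equation}\label{avg}
\|(\nu-|\nu|P^k)P^m\|\leq M\sqrt{k/m}.
\end{equation}
If $0\leq\mu\leq MQ$ and $\mu$ is carried by $\mathcal G_M$, then $\|(\mu-|\mu|P)P^m\|\leq C_M/\sqrt m$.
\end{lem}

\begin{proof}
Let $f=d\nu/dP^k$ and $l=\lfloor m/k\rfloor+1$. Weight $l$ independent configurations $\xi_j\sim P^k$ by $l^{-1}\sum_j(f(\xi_j)-|\nu|)$, and add them. The resulting signed measure is $(\nu-|\nu|P^k)P^{k(l-1)}$. The weight has $L^2$ norm at most $M/\sqrt l$, which gives \eqref{avg}.

For the second claim we may split $\mu$ and assume that it is carried by one $\mathcal G_{k,M}$. Let $\rho_z$ be $P^{\otimes k}$ conditioned on the event in the definition of $\mathcal G_{k,M}$. As a measure on configurations, $\rho_z\leq MP^k$. The measure $\mu(dz)\rho_z(d\zeta)$ has density at most $M^3L_{k+1}$ with respect to $Q^{\otimes(k+1)}$. Hence $\nu=\int\delta_z\rho_z\,\mu(dz)$ satisfies $\nu\leq M^3P^{k+1}$. Now apply \eqref{avg} to both terms in
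\[
(\mu-|\mu|P)P^k=\int\delta_z(P^k-\rho_z)\,\mu(dz)+(\nu-|\nu|P^{k+1}).
\]
This proves the claim for $m\geq2k$. Smaller values of $m$ are covered by the constant.
\end{proof}

The relation of Lemma 1 has finite order, so each $a_i(Z_i)$ has finitely many atoms. Call the corresponding level sets of $a_i$ \textit{cells}. A \textit{box} is a product of $d$ cells with positive $P$-probability. By Lemma 1, $Q$-almost every point of a box is completable. Let $Q_\tau$ be $Q$ conditioned on the box $\tau$, let $Q_{\tau,A}$ be its margins, and define
\[
P_*=\sum_\tau P(\tau)\,Q_\tau .
\]
This law has the margins of $P$, and it equals $Q$ when $\iota(P)=1$.

For $x\in\X_i$, let $u_x$ be $P_i$ conditioned on the cell of $x$. Let $\pi_x$ be the law of the other coordinates given $Z_i=x$. Put
\[
w_m(x)=\|(u_x\pi_x-P)P^m\|,\qquad W_m=\max_i\|w_m\|_{L^2(P_i)},\qquad V_m=\max_\tau\|(Q_\tau-P)P^m\| .
\]
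All three are nonincreasing in $m$ and at most $2$. For $A\neq\emptyset$ and $g\in L^1(Q_A)$, put
\[
\Delta g=\int g(z)\prod_{i\in A}(\delta_{z_i}-u_{z_i})\,Q_A(dz),\qquad\text{so that}\quad\|\Delta g\|\leq2^d\|g\|_1 .
\]
Suppose that $\mu=gQ$ is positive and carried by a box $\tau$, with marginal densities $g_A$. Expanding $\prod_i\big((\delta_{z_i}-u_{z_i})+u_{z_i}\big)$ gives
\begin{equation}\label{expand}
\mu=|\mu|Q_\tau+\sum_{A\neq\emptyset}(\Delta g_A)\,Q_{\tau,A^c}.
\end{equation}

\begin{lem}
For $g\in L^2(Q_A)$ and $m\geq1$,
\begin{align}
\|(\Delta g)P^{2dm}\|&\leq C(m^{-1/2}+W_m)^{|A|}\|g\|_2,\label{abs1}\\
\|(\Delta g)P^{2dm}\|&\leq Cm^{-|A|/2}\|g\|_2+C\sum_{i\in A}\int|g(z)|\,w_m(z_i)\,Q_A(dz).\label{abs2}
\end{align}
\end{lem}

\begin{proof}
By commutativity, $(\delta_x-u_x)P^{m+1}=\alpha_x+\eta_x$, where
\[
\alpha_x=u_x(\delta_x\pi_x-P)P^m,\qquad\eta_x=\delta_x(P-u_x\pi_x)P^m .
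\]
Here $\|\alpha_x\|\leq2$ and $\|\eta_x\|\leq w_m(x)\leq2$. We claim that, for $f\in L^2(Q_B)$,
\begin{equation}\label{alpha}
\Big\|\int f(z)\prod_{i\in B}\alpha_{z_i}\,Q_B(dz)\Big\|\leq Cm^{-|B|/2}\|f\|_2 .
\end{equation}
We may suppose that $f$ is carried by one product of cells. The factors $u_{z_i}$ are then constant and can be dropped. Let $f^\circ=\prod_{i\in B}(I-E_i)f$. Since $\int\delta_x\pi_x\,P_i(dx)=P$, what remains equals $\int f^\circ\prod_{i\in B}(\delta_{z_i}\pi_{z_i}P^m)\,dQ_B$.

To represent this measure, take for each $i\in B$ an independent sample of $m+1$ vectors from $P$. Weight these samples by the average of $f^\circ$ over all ways of taking, for each $i$, the $i$-th coordinate of a vector in the $i$-th sample. Then add all the vectors. The $(m+1)^{|B|}$ terms of the average are orthogonal, and \eqref{alpha} follows.

Now note that $|A|(m+1)\leq2dm$, and expand $\prod_{i\in A}(\alpha_{z_i}+\eta_{z_i})$. In the term with $\alpha$ on $B$ and $\eta$ on $A\setminus B$, apply \eqref{alpha} for fixed $z_{A\setminus B}$ and then Cauchy--Schwarz. This gives the bound $Cm^{-|B|/2}W_m^{|A\setminus B|}\|g\|_2$, and hence \eqref{abs1}. For \eqref{abs2}, use \eqref{alpha} only when $B=A$. In every other term, bound one factor $\eta_{z_i}$ by $w_m(z_i)$ and the remaining factors by $2$.
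\end{proof}

\begin{lem}
For all $m\geq1$, $\ W_m+V_m\leq C\sqrt{K_m/m}$.
\end{lem}

\begin{proof}
For a box $\tau$, let $\mu$ be the probability measure with $Q$-density proportional to $\min\{p,1\}\one_\tau$. Compare it with $P$ by \eqref{avg}, and with $Q_\tau$ by \eqref{expand} and \eqref{abs1}. This gives
\begin{equation}\label{V}
V_{2dm}\leq C(m^{-1/2}+W_m).
\end{equation}

Fix $i$. For almost every $x\in\X_i$, the law $u_x\pi_x$ is carried by the boxes and has a density $q_x(z)\leq Cp(x,z_{[d]\setminus i})$. Put
\[
b_x(z)=q_x(z)\,\one\{z\notin\mathcal G_M\text{ or }q_x(z)>M\}.
\]
Let $\beta(x)$ be its integral, and $\beta_j(x,\cdot)$ its $j$-th marginal density. We have $\beta_j\leq p_{ij}$ for $j\neq i$, and $\beta_i\leq C$. As $M\to\infty$, $b_x$ decreases to zero almost everywhere. By dominated convergence, $\beta_j\to0$ in $L^2(P_i\otimes P_j)$ for every $j$, and $\beta\to0$ in $L^2(P_i)$.

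Lemma 2 applies to $(q_x-b_x)Q$. To each $b_x\one_\tau Q$ we apply \eqref{expand}. Let $g$ be its marginal density on $A$, and put $B=A\cup\{i\}$. Then $g\leq Cp_B(x,\cdot)$. If $B=\{i\}$, then $g$ is bounded and we use \eqref{abs2} directly. Otherwise, define
\[
\kappa_B(x)=\E_P\big[\min\{1,m^{1-|B|}p_B\}\,\big|\,Z_i=x\big],\qquad\int\kappa_B\,dP_i=K_{m,B}/m .
\]
Split $g=g'+g''$ according to whether $p_B(x,\cdot)\leq m^{|B|-1}$ or not. Since $|A|\geq|B|-1$,
\[
m^{-|A|}\|g'\|_2^2\leq C\kappa_B(x),\qquad\|g''\|_1\leq C\kappa_B(x)\leq C\sqrt{\kappa_B(x)} .
\]
Use \eqref{abs2} for $g'$ and the $L^1$ bound for $g''$. Altogether,
\[
w_{2dm}(x)\leq\frac{C_M}{\sqrt m}+C\sum_{B\ni i,\ |B|\geq2}\sqrt{\kappa_B(x)}+C\sum_j\int\beta_j(x,y)\,w_m(y)\,P_j(dy)+\beta(x)V_{2dm},
\]
where $C$ does not depend on $M$. Take $L^2(P_i)$ norms, and use \eqref{V} and $K_m\geq K_{1,\{1,2\}}>0$. For any $\eps>0$, a large enough $M$ yields
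\begin{equation}\label{rec}
W_{2dm}\leq C_\eps\sqrt{K_m/m}+\eps W_m\qquad\text{for all }m .
\end{equation}

Definition 3 shows that
\begin{equation}\label{doubling}
K_m/m\leq(m'/m)^{d-1}\,K_{m'}/m'\qquad\text{for }m\leq m' .
\end{equation}
Hence $y_m=W_m/\sqrt{K_m/m}$ satisfies $y_{2dm}\leq(2d)^{(d-1)/2}(C_\eps+\eps y_m)$. For small $\eps$, this keeps $y_m$ bounded along the powers of $2d$. Monotonicity, \eqref{doubling} and \eqref{V} give the lemma for all $m$.
\end{proof}

\noindent\textit{Proof of part ii).} Take $n$ large and $m=\lfloor n/(8d)\rfloor$. By \eqref{doubling} and Lemma 4, $m^{-1/2}+W_m+V_m\leq Cn^{-1/2}$. Let $g_{\tau,A}\leq p_A$ be the marginal densities of $p\one_\tau$. By \eqref{expand},
\[
P-P_*=\sum_\tau\sum_{A\neq\emptyset}(\Delta g_{\tau,A})\,Q_{\tau,A^c}.
\]
For $s=|A|\geq2$, split $g_{\tau,A}$ into its light and heavy parts. By \eqref{K} and \eqref{abs1},
\begin{equation}\label{high}
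\|(\Delta g_{\tau,A})P^{2dm}\|\leq Cn^{-s/2}\big(n^{s-2}K_{n,A}\big)^{1/2}+CK_{n,A}/n=\frac Cn\big(K_{n,A}^{1/2}+K_{n,A}\big).
\end{equation}

For $A=\{j\}$, consider the boxes whose $j$-th cell is a given cell $F$, and fix one of them, $\tau'$. Their densities $g_{\tau,A}$ add up to $\one_F$, and $\Delta\one_F=0$. So in their terms we may replace $Q_{\tau,A^c}$ by $Q_{\tau,A^c}-Q_{\tau',A^c}$. Since $Q_{\tau,A^c}Q_{\tau'}=Q_{\tau',A^c}Q_\tau$,
\[
(Q_{\tau,A^c}-Q_{\tau',A^c})P=Q_{\tau,A^c}(P-Q_{\tau'})-Q_{\tau',A^c}(P-Q_\tau).
\]
After multiplication by $P^{2dm+m+1}$, each such term therefore has norm at most $C(m^{-1/2}+W_m)V_m\leq C/n$. We conclude that
\[
\|(P-P_*)P^{\lfloor n/2\rfloor}\|\leq C/n .
\]

The derivative in $t$ of $((1-t)P+tP_*)^n$ is $n(P_*-P)\,\E[P^JP_*^{n-1-J}]$, where $J\sim\text{Bin}(n-1,1-t)$. Uniformly in $t\leq1/4$, the event $J<n/2$ has exponentially small probability. So the derivative has norm at most $C$, and ii) follows by integration.

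\medskip\noindent
\textit{Proof of part i).} Let $N\in\mathbb Z^r$ list the numbers of points in the cells, omitting one cell in each group. If $r=0$, then $P_*=Q$. Otherwise, $P_*^m$ and $Q^m$ have the same conditional law given $N$, and they give $N$ the same mean.

Under $P_*^m$, the vector $N$ is a random walk whose step is not carried by an affine hyperplane. Indeed, such a hyperplane would give a nonconstant real additive relation with finitely many values, and so an infinite period. For such walks every point probability is at most $Cm^{-r/2}$ \cite{esseen}. Under $Q^m$, Stirling's formula shows that for fixed $b$ and large $m$, every lattice point within $b\sqrt m$ of the mean has probability at least $c_bm^{-r/2}$. By Chebyshev's inequality, the remaining points have $P_*^m$-probability at most $C/b^2$. \qed

\subsection{Proof of Theorem 1}
If $\iota(P)=\infty$, use Proposition 1 i). Suppose that $K_n\to\infty$. Any subsequence has a further one along which each $K_{n,A}$ either is bounded or tends to infinity. Choose a minimal $A$ of the second kind. By Proposition 1 ii) and Chebyshev's inequality, the test $T_n>K_{n,A}/2$ is consistent along that subsequence. Hence $\|P^n-Q^n\|\to2$.

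Conversely, suppose that $\iota(P)<\infty$ and that $K_n\leq b$ along a subsequence. Let $F_n$ be events with $Q^n(F_n)\to0$. We show that $\limsup P^n(F_n)\leq1-e^{-b}$ along this subsequence, which excludes a consistent test.

The set on which some $z_A$ is heavy has $P$-probability $\eps_n\leq b/n$. Define $\tilde P$ by replacing this part of $P$ with $\eps_nQ$. Fix $0<t\leq1/4$, and put
\[
R=(1-t)\tilde P+tQ,\qquad R_*=(1-t)\tilde P+tP_* .
\]
For $|A|\geq2$ we have $r_A\leq1+p_A\one_{\rm light}$, so $n^{2-|A|}\|r_A\|_2^2\leq2+2b$. Also $r_i=1-(1-t)(h_i-\eps_n)$, where $0\leq h_i\leq1$ and $\int h_i\,dP_i=\eps_n$. Thus $D(R_i\|P_i)\leq\chi^2(R_i\|P_i)\leq\eps_n$. By Proposition 2, $D(R^n\|Q^n)$ is bounded, and therefore $R^n(F_n)\to0$.

With $J\sim\text{Bin}(n,t)$, we have $R^n=\E[Q^J\tilde P^{n-J}]$ and $R_*^n=\E[P_*^J\tilde P^{n-J}]$. So, for every $c>0$,
\[
R_*^n(F_n)\leq cR^n(F_n)+\E\|(P_*^J-cQ^J)^+\| ,
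\]
and Proposition 3 i) gives $R_*^n(F_n)\to0$.

The laws $R_*^n$ and $((1-t)P+tP_*)^n$ have a common part of mass at least $(1-b/n)^n$. By Proposition 3 ii), $\limsup P^n(F_n)\leq1-e^{-b}+Ct$. Now let $t\to0$. \qed

\subsection{Proof of Theorem 2}
\textit{Part i).} Let $P$ be regular. The operator $\Sigma_P-I$ is Hilbert--Schmidt, with off-diagonal kernels $p_{ij}-1$. Suppose that $\Sigma_Pa=0$, so that $\sum_ia_i(Z_i)=0$ almost surely. Under $Q$, the event that this sum vanishes while $a_i(Z_i)$ is not an atom of its own law has probability zero. Since $P\ll Q$, each $a_i$ takes countably many values almost surely. Then $\iota(P)=1$ forces $a=0$. By the Fredholm alternative, $\Sigma_P$ is invertible.

We use two facts on centred Gaussian measures \cite{bogachev}. If two bounded invertible covariance operators $\Sigma,\Sigma'$ differ by a Hilbert--Schmidt operator, the measures are equivalent. Their relative entropy is $\frac12\sum_j(\lambda_j-\log(1+\lambda_j))$, where the $\lambda_j$ are the eigenvalues of $\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}$. The first fact gives the equivalence in the theorem. By the second and Pinsker's inequality, $\Gamma_P$ is continuous in total variation, at regular $P$, for $L^2$ convergence of the bivariate densities.

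Let $P'$ have as density the average of $p$ over the product cells of one of the fixed partitions. It has the margins of $P$ and a bounded density. As the partition is refined, $p'_{ij}\to p_{ij}$ in $L^2$. Put $R=(1-t)P+tQ$ and $R'=(1-t)P'+tQ$. We claim that
\begin{equation}\label{approx}
\limsup\|P^n-R'^{\,n}\|\leq Ct+C_t\sum_{i<j}\|p_{ij}-p'_{ij}\|_2 .
\end{equation}
Proposition 3 gives $\limsup\|P^n-R^n\|\leq Ct$. Next,
\[
R^n-R'^{\,n}=(1-t)(P-P')\sum_{k=0}^{n-1}R^kR'^{\,n-1-k},
\]
and each product in the sum contains a $\text{Bin}(n-1,t)$ number of factors $Q$. Hence $\|R^n-R'^{\,n}\|\leq n\|(P-P')Q^{\lfloor tn/2\rfloor}\|+o(1)$.

Apply \eqref{expand} and Lemma 3 with $Q$ in place of $P$. There is then one cell in each group, and $W_m=0$. The terms with $|A|\leq1$ cancel, so
\[
P-P'=\sum_{|A|\geq2}\Delta(p_A-p'_A)\,Q_{A^c}.
\]
By \eqref{abs1}, the pairs contribute the sum in \eqref{approx}. For $|A|\geq3$, treat $p_A$ and $p'_A$ separately as in \eqref{high}. Their contributions tend to zero, because $K_{n,A}\to0$ for both laws. This proves \eqref{approx}.

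Construct $R'$ for each $P^{(l)}$, using the same $t$ and the same partition. Given the vector of cell counts, the broken sample has the same conditional law for every $l$. The counts form random walks on $\mathbb Z^r$, after omitting one cell in each group. Since $R'\geq tQ$, the differences of their possible steps generate $\mathbb Z^r$. By the local limit theorem \cite[Section 22]{br}, their probability functions differ from the corresponding Gaussian densities by $o(1)$ in $\ell^1$. Under each $\Gamma_{R'}$, the coordinates beyond this partition are independent standard normals, independent of the first $r$. Thus \eqref{limit} holds for the laws $R'$.

Now refine the partition, and then let $t\to0$. By \eqref{approx} and the continuity of $\Gamma$, \eqref{limit} holds for the $P^{(l)}$.

Finally, take two regular laws $P$ and $P''$ with the same margins. By \eqref{limit}, $\|(P^n-cP''^{\,n})^+\|$ tends to $\|(\Gamma_P-c\Gamma_{P''})^+\|$. This limit tends to zero as $c\to\infty$, which gives contiguity.

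\medskip\noindent
\textit{Part ii).} The limit of $\|P^n-Q^n\|$ is below $2$, so $K_n$ is bounded by Theorem 1. In particular, $P\ll Q$ and the bivariate $\chi^2$-divergences are finite. Let $\Lambda=d\Gamma_P/d\Gamma_Q$. By \eqref{limit}, $\E_Q(c-L_n)^+\to\int(c-\Lambda)^+d\Gamma_Q$ for all $c>0$. So under $Q^n$, the likelihood ratio $L_n$ converges in law to $\Lambda$, and $P^n$ is contiguous to $Q^n$.

Suppose that statistics $T_n$ have bounded second moments under both $P^n$ and $Q^n$, and that
\begin{equation}\label{orth}
\E_Q\big[T_ne^{\mathrm i\langle v,\mathbb G_n\rangle}\big]\to0\quad\text{for every finitely supported }v .
\end{equation}
We claim that $\E_PT_n\to0$. Let $(L,\mathbb G,T)$ be a subsequential limit in law of $(L_n,\mathbb G_n,T_n)$ under $Q^n$. By Le Cam's third lemma \cite[Theorem 6.6]{vdv}, the limit under $P^n$ is obtained by weighting with $L$. Hence $\E[L\mid\mathbb G]=\Lambda(\mathbb G)$. But $L$ and $\Lambda(\mathbb G)$ have the same law, so the equality case of Jensen's inequality for the square root gives $L=\Lambda(\mathbb G)$. By \eqref{orth} and uniform integrability, $\E[T\mid\mathbb G]=0$. Therefore $\E_PT_n\to\E[T\Lambda(\mathbb G)]=0$ along the subsequence, which proves the claim.

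Suppose that some additive relation has order above one. Choose a character $\psi$ of $G$ that is nontrivial on the subgroup in Definition 2, and put $T_n=\psi\big(\sum_{k,i}a_i(Z_i^k)\big)$. The expectation in \eqref{orth} is the $n$-th power of a number converging to $\E_Q\psi(\sum_ia_i(Z_i))$, whose modulus is below one. So \eqref{orth} holds, while $T_n=1$ under $P^n$. This contradicts the claim, and thus $\iota(P)=1$.

Suppose that $K_{n,A}\not\to0$ for some $|A|\geq3$, and take a minimal such $A$. Let $T_n$ be the statistic of Proposition 1. Under $Q^n$, its conditional expectation given the counts of a fixed partition is the same statistic with $g$ replaced by its cell averages. By \eqref{phi}, this has $L^2$ norm $O(n^{|A|/2}\|\varphi\|_1)=O(n^{1-|A|/2})$. Hence \eqref{orth} holds, and $\E_PT_n\to0$. Proposition 1 iii) now gives $K_{n,A}\to0$, a contradiction. So $P$ is regular. \qed

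\subsection{Proofs of Corollaries 2 and 3}
The first statement of Corollary 2, and the sufficiency in the second, are cases of \eqref{limit}. If $\|P^n-Q^n\|\to0$, then $\mathbb G_n$ has the same limit under both laws. So $\Gamma_P=\Gamma_Q$, which is pairwise independence. Then \eqref{limit} holds for $P,Q$, and Theorem 2 ii) shows that $P$ is regular.

Corollary 3 i) follows from mutual contiguity. The censored broken sample is obtained from the uncensored one by a Markov kernel that does not depend on $P$, and this preserves contiguity.

For Corollary 3 ii), let $P_0$ be the true law and put $M_n^{\mathcal B}=\int P^n\,\Pi(dP\mid\mathcal B)$. If $M_n^{\mathcal B}(F_n)\to0$, every subsequence has a further one along which $P^n(F_n)\to0$ for some $P\in\mathcal R$. By Theorem 2, $P_0^n$ is therefore contiguous to $M_n^{\mathcal B}$. The first assertion follows from
\[
M_n^{\mathcal B}\{\Pi_n(\mathcal B)\leq\eps\}\leq\eps/\Pi(\mathcal B).
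\]
For the second, let $P$ and $P'$ be two draws from $\Pi$ that share their bivariate laws and are conditionally independent given them. Under $M_n^{\mathcal R}$, the expectation of $\|\Pi_n-\bar\Pi_n\|$ is at most $\E\|P^n-P'^{\,n}\|$. This tends to zero by Corollary 2 and dominated convergence. Contiguity transfers the convergence in probability to $P_0^n$. \qed

\end{document}
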